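\documentclass[runningheads]{svproc}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\renewcommand{\qed}{\hfill{\ \ \rule{2mm}{2mm}} \vspace{0.2in}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Chain Dissimilar Decompositions and the Chromatic Number of Powers of Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Chromatic Number of Powers of Random Graphs}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
We study decompositions of a dataset into batches such that no two points of a batch are linked by a chain of at most~\(r\) similar pairs. The minimum number of batches is the chromatic number of the~\(r^{th}\) power of the redundancy graph. Fix~\(r \geq 2\) and consider a random graph with~\(n\) vertices and average degree~\(d,\) where~\(d^r = o(n\log n).\) We show that the chromatic number of its~\(r^{th}\) power is asymptotic to~\(\max(\omega, n/\alpha),\) where~\(\omega\) and~\(\alpha\) are the clique and independence numbers of the power. The first term dominates up to an explicit polylogarithmic value of~\(d,\) beyond which the chromatic number is asymptotic to~\(d^r/(2r\log d).\) When~\(d^r\) is of order~\(n \log n,\) the formula is replaced by a staircase. This proves a conjecture of Frieze, Kang, Raut, Sweering and Verbeek at all densities and answers their questions about the leading constant and the transitions between regimes.

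\vspace{0.1in} \noindent \textbf{Key words:} Chain Dissimilar Decompositions; Unique Batch Decomposition; Graph Powers; Chromatic Number; Ensemble bounds.

\vspace{0.1in} \noindent \textbf{AMS 2000 Subject Classification:} Primary: 05C80, 05C15, 60C05.
\end{abstract}

\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\setcounter{equation}{0}
\section{Introduction} \label{intro}
When a dataset is split into batches, it is often desirable to keep similar data points apart. Ganesan~\cite{ganesan} records the similar pairs in a \emph{redundancy graph}~\(\Gamma\) and seeks \emph{ensemble} bounds on the number of batches, that is, bounds valid for nearly all graphs with~\(n\) vertices and~\(m\) edges. Two constraints are treated there. The first allows a point at most~\(\ell \geq 2\) similar points in any other batch. The second, a relaxation of injective colouring~\cite{hahn}, asks that a fraction~\(\eta<1\) of every large neighbourhood be placed in unique batches. The bounds involve the exponent~\(\frac{\ell+2}{\ell-1}\) and the factor~\(\frac{1}{|\log \eta|},\) and so they say nothing about the strict problem, in which a point and all the points similar to it must lie in distinct batches. That problem is to colour the square of~\(\Gamma.\) More generally, separating points that are linked by a chain of at most~\(r\) similar pairs amounts to colouring the power~\(\Gamma^r,\) in which two vertices are adjacent if their distance in~\(\Gamma\) is at most~\(r.\)

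For a random graph with average degree~\(d,\) the case~\(r=1\) is the classical theorem of Bollob\'as~\cite{boll} and {\L}uczak~\cite{luczak}: the chromatic number is asymptotic to~\(\frac{d}{2\log d}\) if~\(d \rightarrow \infty\) and~\(d = o(n).\) Less is known for~\(r \geq 2.\) Alon and Mohar~\cite{mohar} bounded the independence number of the power, and Atkinson and Frieze~\cite{atkinson} found its asymptotic value for large constant~\(d.\) The square was coloured for constant~\(d\) in~\cite{gara} and~\cite{raut}. The strongest results that we know are due to Frieze, Kang, Raut, Sweering and Verbeek~\cite{fkrsv}. For constant~\(d,\) they place the chromatic number of~\(\Gamma^r\) between the maximum degree of~\(\Gamma^{\lfloor r/2\rfloor}\) and one more than the maximum degree of~\(\Gamma^{r-1},\) and determine it exactly for~\(r=2.\) For~\(\log n \ll d \leq n^{1/r-\epsilon},\) they show that it has order~\(\frac{d^r}{\log d}.\) Their Conjecture~8, stated for constant~\(d\) and discussed for all densities, is that it has the order of~\(\max(\omega,n/\alpha),\) where~\(\omega\) and~\(\alpha\) are the clique and independence numbers of~\(\Gamma^r.\) They also ask for the transitions between the density regimes and whether the leading constant is one.

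In this paper we prove the conjecture for every fixed~\(r \geq 2\) and every density. We show that the leading constant is one whenever~\(d^r = o(n\log n),\) that this fails for~\(d^r\) of order~\(n\log n,\) and we locate the transitions.

The proof begins with a second moment estimate for balanced partitions, in the spirit of Achlioptas and Naor~\cite{naor}, which we amplify by concentration as in Frieze~\cite{frieze} and {\L}uczak~\cite{luczak2}. This gives a colouring that is valid after a small set of vertices is deleted from the underlying graph. For~\(r\geq 2\) that is not enough, since paths through the deleted set may create conflicts at almost every vertex. Our main step is to show that near the first moment threshold, there are too few colourings for this to happen. The surroundings of high degree vertices are coloured separately, by a variant of the shifting technique of Baker~\cite{baker}, from the same palette.

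In Section~\ref{sec_chain}, we define chain dissimilar decompositions and prove the asymptotic formula for their minimum size. In Section~\ref{sec_trans}, we locate the transitions and treat the dense regime.

\setcounter{equation}{0}
\section{Chain Dissimilar Decompositions}\label{sec_chain}
Let~\(W_1,\ldots,W_n\) be data points with a symmetric notion of similarity, for example agreement in a given fraction of entries as in~\cite{ganesan}. The redundancy graph~\(\Gamma\) has vertex set~\(V = \{1,\ldots,n\},\) and distinct vertices~\(u,v\) are adjacent if~\(W_u\) and~\(W_v\) are similar. Throughout,~\(r \geq 2\) is a fixed integer and a path is \emph{short} if it has between~\(1\) and~\(r\) edges.
\begin{definition}\label{def_chain}
A partition of~\(V\) into batches is an~\(r-\)\emph{chain dissimilar decomposition} if no short path of~\(\Gamma\) has both ends in the same batch. We denote the minimum number of batches in such a decomposition by~\(\Lambda_r = \Lambda_r(\Gamma).\)
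\end{definition}
Thus~\(\Lambda_r\) is the chromatic number~\(\chi(\Gamma^r).\) Let~\(\omega_r\) and~\(\alpha_r\) be the clique and independence numbers of~\(\Gamma^r,\) and let~\(\tau_r\) be the largest number of vertices in a (not necessarily induced) subtree of~\(\Gamma\) of diameter at most~\(r.\) For every graph we have
\begin{equation}\label{trivial}
\tau_r \leq \omega_r \leq \Lambda_r \quad \text{ and } \quad \frac{n}{\alpha_r} \leq \Lambda_r.
\end{equation}

We write whp for ``with probability tending to one as~\(n \rightarrow \infty\)'', and~\(X \sim Y\) if~\(X/Y \rightarrow 1\) in probability. Logarithms are natural and implied constants may depend on~\(r.\)
\begin{theorem}\label{thm_main}
Let~\(\Gamma\) be uniformly distributed on the graphs with vertex set~\(V\) and~\(m\) edges, and set~\(d = \frac{2m}{n}.\) If~\(d^r = o(n\log n),\) then
\begin{equation}\label{main_eq}
\Lambda_r \sim \max\left(\omega_r,\frac{n}{\alpha_r}\right).
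\end{equation}
Moreover, if~\(d\) is bounded then~\(\Lambda_r \sim \tau_r,\) and if~\(d \rightarrow \infty\) then
\begin{equation}\label{main_eq_two}
\frac{n}{\alpha_r} \sim \frac{d^r}{2r\log d} \quad \text{ and } \quad \Lambda_r \sim \max\left(\tau_r, \frac{d^r}{2r \log d}\right).
\end{equation}
The same statements hold for the Binomial random graph~\(G(n,p)\) with~\(d=np.\)
\end{theorem}
For~\(r=2\) we have~\(\tau_2 = \Delta+1,\) where~\(\Delta\) is the maximum degree. So for~\(1 \ll d \ll \sqrt{n \log n},\) a unique batch decomposition with no relaxation needs asymptotically~\(\max\left(\Delta,\frac{d^2}{4\log d}\right)\) batches.

We use the following standard estimates.
\begin{lemma}\label{lem_std}
\((a)\) If~\(T\) is Binomial with mean~\(\mu\) and~\(0<\gamma\leq 1,\) then \[\PP(|T-\mu| \geq \gamma\mu) \leq 2e^{-\gamma^2\mu/3}.\]
\((b)\) If~\(Y\) is a function of~\(n\) independent variables and changing one variable changes~\(Y\) by at most~\(1,\) then~\(\PP(Y-\EE Y \geq t)\) and~\(\PP(Y - \EE Y \leq -t)\) are at most~\(e^{-2t^2/n}\) for~\(t \geq 0.\)\\
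\((c)\) (Harris) In~\(G(n,p),\) decreasing events are positively correlated with each other and negatively correlated with increasing events.\\
\((d)\) (Janson) Let~\(A_i\) be the event that~\(G(n,p)\) contains a given edge set~\(P_i.\) The probability that no~\(A_i\) occurs is at most~\(\exp\left(-\sum_i \PP(A_i) + \sum \PP(A_i \cap A_j)\right),\) where the last sum is over all~\(i \neq j\) with~\(P_i \cap P_j \neq \emptyset.\)\\
\((e)\) (Local lemma) If each of finitely many events has probability at most~\(x\) and is mutually independent of all but at most~\(y\) others, where~\(ex(y+1) \leq 1,\) then with positive probability none of them occurs.
\end{lemma}
For~\((b)\) see~\cite{mcd}, and for the other parts see~\cite{alon} and~\cite{karonski}. We also use the following case of Theorem~1.1 of Le, Levina and Vershynin~\cite{llv}, which builds on~\cite{feige}. Here~\(\|\cdot\|\) is the operator norm.
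\begin{lemma}\label{lem_llv}
Let~\(A\) be the adjacency matrix of~\(G(n,p)\) and let~\(d=np \geq 1.\) For an absolute constant~\(C,\) the following holds with probability at least~\(1-\frac{1}{n}.\) If the edges incident to any set of at most~\(\frac{10n}{d}\) vertices are deleted, and the remaining graph has adjacency matrix~\(A'\) and maximum degree~\(d',\) then~\(\|A'-\EE A\| \leq C(\sqrt{d}+\sqrt{d'}).\)
\end{lemma}

In the next four lemmas,~\(G = G(n,p)\) and~\(d = np \rightarrow \infty.\) We set
\[D := d^r, \qquad \beta := \frac{D}{n}, \qquad q_0 := \frac{D}{2\log D}, \qquad k_0 := \frac{n}{q_0} = \frac{2\log D}{\beta}.\]
These last two are the predicted number and size of the batches. If~\(D = O(n\log n)\) then~\(\beta = O(\log D),\) and if~\(D = o(n\log n)\) then~\(k_0 \rightarrow \infty.\) A vertex is \emph{heavy} if its degree in~\(G\) exceeds~\(2d,\) and~\(G_0\) is obtained from~\(G\) by deleting all edges incident to heavy vertices.

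For a deterministic graph~\(H\) on~\(V,\) let~\(|H|\) be its number of edges and let~\(Sep(H)\) be the event that no short path of~\(G\) joins two vertices adjacent in~\(H.\)
\begin{lemma}\label{lem_sep}
If~\(D = O(n\log n),\) then uniformly over graphs~\(H\) of maximum degree~\(O(k_0),\)
\[\PP(Sep(H)) = \exp\left(-\beta|H|\left(1+O\left(\frac{\log D}{d}\right)\right)\right).\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem_sep}}: Two given vertices are joined by at most~\(n^{j-1}\) paths with~\(j\) edges in the complete graph. By the Harris inequality,
\[\PP(Sep(H)) \geq \prod_{j=1}^{r}(1-p^j)^{n^{j-1}|H|} \geq \exp\left(-\frac{|H|}{1-p}\sum_{j=1}^{r}\frac{d^j}{n}\right).\]
Since~\(p \leq \beta/d = O(\log D/d),\) this gives the lower bound.

For the upper bound, let~\({\cal P}\) be the set of paths in the complete graph with exactly~\(r\) edges whose ends are adjacent in~\(H.\) The expected number of these present in~\(G\) is~\(\beta|H|(1-O(1/n)).\) By the Janson inequality, it suffices to show for each~\(P \in {\cal P}\) that
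\begin{equation}\label{overlap}
\sum_{Q} p^{|Q \setminus P|} = O\left(\frac{\log D}{d}\right),
\end{equation}
where the sum is over paths~\(Q \in {\cal P} \setminus \{P\}\) that share an edge with~\(P.\)

Suppose~\(Q\) shares~\(j \geq 1\) edges and~\(i\) vertices with~\(P.\) These form a subforest of~\(Q,\) so~\(i \geq j+1.\) There are~\(O(1)\) choices for the shared vertices and their positions in~\(Q.\) If an end of~\(Q\) lies outside~\(P,\) we choose that end last, in~\(O(k_0)\) ways. Such paths contribute
\[O\left(n^{r-i}k_0p^{r-j}\right) = O\left(\frac{k_0}{n}d^{r-j}\right) = O\left(\frac{\log D}{d}\right).\]
If both ends of~\(Q\) lie in~\(P,\) then the shared forest is disconnected, since otherwise~\(Q=P.\) So~\(i \geq j+2\) and the contribution is~\(O(n^{r+1-i}p^{r-j}) = O(d^{r-j}/n) = O(\beta/d).\) This proves~(\ref{overlap}).~\(\qed\)

For the next three lemmas, assume that~\(D = o(n\log n).\) Fix~\(0<\epsilon<\frac{1}{2}\) and set
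\[k := \lfloor(1-\epsilon)k_0\rfloor, \qquad q := \lfloor n/k \rfloor.\]
Then~\(k \rightarrow \infty,\) \(k = o(n)\) and~\(q \sim \frac{q_0}{1-\epsilon} = D^{1-o(1)}.\) An \emph{equipartition} is an ordered partition~\(\sigma\) of~\(\{1,\ldots,qk\}\) into~\(q\) classes of size~\(k.\) Let~\(H_\sigma\) be the graph joining all pairs that lie in a common class.
\begin{lemma}\label{lem_second}
For all large~\(n,\) the probability that~\(Sep(H_\sigma)\) occurs for some equipartition~\(\sigma\) is at least~\(\exp(-nd^{-1/5}).\)
\end{lemma}

\emph{Proof of Lemma~\ref{lem_second}}: Let~\(Z\) be the number of such equipartitions. We have~\(\beta|H_\sigma| \leq n\log D.\) Applying Lemma~\ref{lem_sep} to the graphs~\(H_\sigma\) and~\(H_\sigma \cup H_\pi\) therefore gives
\begin{equation}\label{ratio}
\frac{\EE Z^2}{(\EE Z)^2} \leq \exp\left(O\left(\frac{n\log^2 D}{d}\right)\right)\EE_\pi \exp\left(\beta|H_\sigma \cap H_\pi|\right),
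\end{equation}
where~\(\sigma\) is fixed and~\(\pi\) is a uniformly random equipartition.

A \emph{cell} is the intersection of a class of~\(\sigma\) with a class of~\(\pi,\) so that~\(|H_\sigma \cap H_\pi|\) counts the pairs lying in a common cell. Call a set \emph{large} if it has at least~\(j_0 := \max(2,kD^{-1/8})\) elements. The cells that are not large contain at most~\(nkD^{-1/8}/2\) pairs, and so contribute at most~\(nD^{-1/8}\log D\) to~\(\beta|H_\sigma \cap H_\pi|.\)

With~\(N = qk,\) the probability that~\(t\) given vertices fall in prescribed classes of~\(\pi\) is at most
\[\frac{k^t}{N(N-1)\cdots(N-t+1)} \leq \left(\frac{e}{q}\right)^t.\]
Hence, for a family of disjoint sets~\(S,\) the probability that each lies within a class of~\(\pi\) is at most~\(\prod_S q(e/q)^{|S|}.\) We sum over all families of disjoint large subsets of the classes of~\(\sigma\) and use~\(\prod(1+x_S) \leq \exp(\sum x_S)\) to get
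\[\EE_\pi \prod_{\text{large cells } S} e^{\beta\binom{|S|}{2}} \leq \exp\left(q\sum_{j_0 \leq j \leq k} w_j\right), \qquad w_j := \binom{k}{j}e^jq^{1-j}e^{\beta\binom{j}{2}}.\]
Since~\(j \leq 2(j-1)\) and~\(\beta k/2 \leq (1-\epsilon)\log D,\)
\[w_j \leq \left(\left(\frac{e^2k}{j}\right)^2\frac{D^{(1-\epsilon)j/k}}{q}\right)^{j-1}.\]
For~\(j_0 \leq j \leq k/2\) the base of this power is at most~\(D^{-1/4+o(1)}.\) For~\(j > k/2\) the base is at most~\(D^{-\epsilon/2}\) and the exponent tends to infinity. So~\(\sum_j w_j \leq D^{-1/5}\) for large~\(n.\)

As~\(D \geq d^2,\) the right side of~(\ref{ratio}) is thus at most~\(\exp(nd^{-1/5}).\) The lemma follows from~\(\PP(Z>0) \geq (\EE Z)^2/\EE Z^2.\)~\(\qed\)

The next lemma is the main step. It converts this small probability into an almost complete colouring that exists whp.
\begin{lemma}\label{lem_partial}
Whp there is a set~\(U\) of at most~\(200r^2\epsilon n\) vertices such that the subgraph of~\(G_0^r\) induced on~\(V \setminus U\) is~\(q-\)colourable.
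\end{lemma}

\emph{Proof of Lemma~\ref{lem_partial}}: For an equipartition~\(\sigma\) and a set~\(B \subseteq V,\) let~\(E_1(\sigma,B)\) be the event that no short path of~\(G-B\) has both ends in one class of~\(\sigma.\) Let~\(Y\) be the least size of a set~\(B\) for which~\(E_1(\sigma,B)\) occurs for some~\(\sigma.\) Changing the edges at one vertex changes~\(Y\) by at most~\(1,\) since that vertex can be added to~\(B.\) We apply Lemma~\ref{lem_std}\((b),\) with the~\(v^{th}\) variable listing the edges from~\(v\) to smaller vertices. Since~\(\PP(Y=0) \geq \exp(-nd^{-1/5})\) by Lemma~\ref{lem_second}, the lower tail bound gives~\(\EE Y \leq nd^{-1/10}.\) The upper tail bound then gives that whp
\begin{equation}\label{y_small}
Y \leq b := 2nd^{-1/10}.
\end{equation}

We now control the paths through~\(B,\) simultaneously for all~\(\sigma\) and all~\(B\) with~\(|B| \leq b.\) The graph~\(H_\sigma - B\) has at least~\(q\binom{k}{2}-bk = (1-o(1))\frac{nk}{2}\) edges. So Lemma~\ref{lem_sep}, applied to the random graph~\(G-B,\) gives
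\begin{equation}\label{e_one}
\PP(E_1(\sigma,B)) \leq \exp\left(-(1-\epsilon-o(1))n\log D\right).
\end{equation}
Call a directed short path \emph{bad} if its ends lie in one class of~\(\sigma\) and it has an interior vertex in~\(B.\) Set~\(t := \lceil 20r\epsilon n\rceil.\) Let~\(E_2(\sigma,B)\) be the event that~\(G\) contains bad paths~\(P_1,\ldots,P_t\) such that their union has maximum degree at most~\(2d\) and the last edge of each path lies on none of the others.

To estimate the expected number of such sequences, fix~\(P_1,\ldots,P_{i-1}.\) Call their edges old and all other pairs new, and give each candidate for~\(P_i\) a factor~\(p\) for each of its new edges. There are at most~\(r^2b\) choices for the length of~\(P_i,\) an interior vertex in~\(B\) and the position of that vertex. From there we build the path in both directions, one edge at a time, except for the last edge. Each step has at most~\(2d\) old choices and at most~\(n\) new choices, and so has total weight at most~\(3d.\) The last edge is new and ends in the class of the first vertex, so its total weight is at most~\(kp.\) The candidates for~\(P_i\) therefore have total weight at most
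\[L := r^2b(3d)^{r-1}kp = O\left(nd^{-1/10}\log D\right).\]
If~\(E_2(\sigma,B)\) occurs, then reordering the paths gives at least~\(t!\) sequences. Hence
\begin{equation}\label{e_two}
\PP(E_2(\sigma,B)) \leq \frac{L^t}{t!} \leq \left(\frac{eL}{t}\right)^t \leq \exp\left(-(2\epsilon-o(1))n\log D\right).
\end{equation}

The event~\(E_1\) is decreasing. The event~\(E_2\) is increasing, because its degree condition concerns only the union of the paths. There are at most~\(2^nq^n \leq D^n\) pairs~\((\sigma,B).\) By the Harris inequality,~(\ref{e_one}) and~(\ref{e_two}), the probability that~\(E_1 \cap E_2\) occurs for some pair is at most~\(\exp(-(\epsilon-o(1))n\log D).\) Together with~(\ref{y_small}), this shows that whp there is a pair~\((\sigma,B)\) with~\(|B| \leq b\) for which~\(E_1\) occurs and~\(E_2\) does not.

Fix such a pair and take a maximal family of bad paths in~\(G_0\) whose ends are all distinct. We claim that it has fewer than~\((4r+1)t\) members. Draw an arrow from~\(P\) to~\(Q \neq P\) if the last edge of~\(Q\) lies on~\(P.\) An edge is the last edge of at most two members, so all outdegrees are at most~\(2r.\) The underlying graph is thus~\(4r-\)degenerate and~\((4r+1)-\)colourable. Among~\((4r+1)t\) members we would find~\(t\) with no arrows between them. As~\(G_0\) has maximum degree at most~\(2d,\) this would imply~\(E_2,\) and the claim follows.

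Let~\(U\) consist of~\(B,\) the ends of the paths in the family and the fewer than~\(k\) vertices not covered by~\(\sigma.\) Then~\(|U| \leq b+2(4r+1)t+k \leq 200r^2\epsilon n\) for large~\(n.\) A short path of~\(G_0\) with both ends outside~\(U\) and in one class would be bad, by~\(E_1,\) and would contradict maximality. So~\(\sigma\) is the required colouring.~\(\qed\)

\begin{lemma}\label{lem_light}
Whp every set~\(W\) of at most~\(nd^{-1/12}\) vertices satisfies
\begin{equation}\label{small_sets}
\chi(G_0^r[W]) = O(Dd^{-1/12}) = o(q_0).
\end{equation}
Moreover, for every fixed~\(\zeta>0,\) whp~\(\chi(G_0^r) \leq (1+\zeta)q_0.\)
\end{lemma}

\emph{Proof of Lemma~\ref{lem_light}}: By Lemma~\ref{lem_std}\((a)\) and the Markov inequality, whp there are at most~\(10n/d\) heavy vertices. Let~\(A_0\) be the adjacency matrix of~\(G_0\) and let~\(J\) be the all ones matrix. By Lemma~\ref{lem_llv}, whp~\(\|A_0-pJ\| = O(\sqrt{d}),\) and so~\(\|A_0^j - d^jJ/n\| = O(d^{j-1/2})\) for~\(1 \leq j \leq r.\) Counting walks with both ends in~\(W,\) we see that for every nonempty~\(W\) the average degree of~\(G_0^r[W]\) is at most
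\begin{equation}\label{avg_deg}
(1+o(1))\beta|W| + O(Dd^{-1/2}).
\end{equation}
Applying this to all subsets of~\(W\) and colouring greedily gives~(\ref{small_sets}).

Next we show that whp the following holds.

\((\ast)\) Every set~\(W\) with~\(|W| \geq nd^{-1/6}\) contains a vertex whose distance in~\(G_0\) from at least~\(e^{-8\beta}|W|\) vertices of~\(W\) exceeds~\(r.\)

\emph{\underline{Case I}}: \(\beta \leq \frac{1}{10}.\) Here~\(\beta|W| \geq Dd^{-1/6},\) so by~(\ref{avg_deg}) some vertex of~\(W\) is within distance~\(r\) of at most~\(2\beta|W|\) vertices of~\(W,\) including itself. Since~\(1-2\beta \geq e^{-8\beta},\) we get~\((\ast).\)

\emph{\underline{Case II}}: \(\beta > \frac{1}{10}.\) Here~\(d \geq (n/10)^{1/r}\) and~\(\beta = o(\log n),\) so~\(\rho := e^{-\beta} = d^{-o(1)}.\) Let~\(R_{uv}\) be the indicator that~\(u\) and~\(v\) are at distance more than~\(r\) in~\(G,\) and set~\(M := R-\rho J.\) By Lemma~\ref{lem_sep}, \(\PP(Sep(H)) = \rho^{|H|}+O(\log^2D/d)\) whenever~\(|H| \leq 4.\) Expanding the product, we get
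\[\EE M_{uv}M_{vw}M_{wx}M_{xu} = O\left(\frac{\log^2D}{d}\right)\]
for distinct~\(u,v,w,x.\) The expected trace of~\(M^4\) is therefore~\(O(n^3+n^4\log^2D/d),\) and so whp~\(\|M\| \leq nd^{-1/5}.\) For~\(|W| \geq nd^{-1/6}\) this gives
\[\sum_{u,v \in W}R_{uv} \geq \rho|W|^2 - nd^{-1/5}|W| \geq \frac{\rho}{2}|W|^2 \geq e^{-8\beta}|W|^2.\]
Distances in~\(G_0\) are at least those in~\(G,\) so~\((\ast)\) follows.

Starting from any set of at least~\(nd^{-1/12}\) vertices, we repeatedly pick a vertex as in~\((\ast)\) and keep only the vertices far from it. This yields an independent set of~\(G_0^r\) of size at least~\(\frac{\log d}{96\beta} = \frac{k_0}{192r}.\) We remove such independent sets from the set~\(U\) of Lemma~\ref{lem_partial} until~(\ref{small_sets}) applies. Thus whp
\[\chi(G_0^r) \leq q + \frac{192r|U|}{k_0}+o(q_0) \leq (1+O(\epsilon))q_0,\]
and choosing~\(\epsilon\) small completes the proof.~\(\qed\)

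Our last lemma is deterministic and will be used near the heavy vertices.
\begin{lemma}\label{lem_tree}
\((a)\) The vertices of a forest~\(T\) can be ordered so that each has fewer than~\(\tau_r(T)\) earlier vertices within distance~\(r.\) In particular,~\(\Lambda_r(T) = \tau_r(T).\)\\
\((b)\) For every~\(\zeta>0\) there are~\(g\) and~\(K_0\) with the following property. Suppose that a graph~\(F\) has no cycle of length at most~\(g\) and that every vertex set~\(S\) spans at most~\((1+\frac{1}{g})|S|\) edges. If~\(K \geq \max(\tau_r(F),K_0),\) then~\(\Lambda_r(F) \leq (1+\zeta)K.\)
\end{lemma}

\emph{Proof of Lemma~\ref{lem_tree}}: Part~\((a)\) is well known. Root each tree and order the vertices by increasing depth. Let~\(u,w\) precede~\(v\) and be within distance~\(r\) of it, and let~\(u',w'\) be their deepest common ancestors with~\(v.\) We may assume that~\(u'\) is at least as deep as~\(w',\) so that~\(u'\) lies on the path from~\(v\) to~\(w.\) As~\(u\) is no deeper than~\(v,\)
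\[\mathrm{dist}(u,w) \leq \mathrm{dist}(u,u')+\mathrm{dist}(u',w) \leq \mathrm{dist}(v,u')+\mathrm{dist}(u',w) \leq r.\]
So~\(v\) and these earlier vertices span a subtree of diameter at most~\(r.\) Greedy colouring and~(\ref{trivial}) give~\(\Lambda_r(T) = \tau_r(T).\)

For~\((b),\) choose an integer~\(h \geq 3\) with~\(\frac{h}{h-2} \leq 1+\frac{\zeta}{2},\) and set
\[a := 2r+2, \qquad l := (h+1)a, \qquad g := 3(l+1).\]
We first find edge sets~\(C_1,\ldots,C_h\) such that each~\(F-C_i\) is a forest and, for~\(i \neq j,\) the endvertices of~\(C_i\) are at distance more than~\(2r\) from those of~\(C_j.\) We use induction on the number of vertices, the empty graph being trivial. A vertex of degree at most one can be deleted without affecting cycles or other distances. So assume that~\(F\) has minimum degree at least two.

In this case~\(F\) contains a path~\(v_1,\ldots,v_l\) of vertices of degree two. This is clear if some component is a cycle. Otherwise, let~\(F\) have~\(x\) vertices and~\(y \geq x\) edges. Suppressing the vertices of degree two leaves a multigraph of minimum degree at least three, with~\(x'\) vertices and~\(y'\) edges, say. Then~\(y'/3 \leq y'-x' = y-x \leq y/g.\) So one of its edges represents at least~\(g/3 = l+1\) edges of~\(F,\) which gives the path.

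Apply the induction hypothesis to~\(F-\{v_1,\ldots,v_l\}\) and add the edge~\(v_{ia}v_{ia+1}\) to~\(C_i.\) A cycle that meets the path contains all of it, so~\(F-C_i\) is a forest. The new edges are at distance more than~\(2r\) from each other and from all vertices outside the path. The path is also too long to bring two old edges within distance~\(2r.\) This completes the induction.

Let~\(S_i\) be the set of vertices within distance~\(r\) of an endvertex of~\(C_i.\) These sets are disjoint. Independently, each vertex~\(v\) picks an index uniformly among the at least~\(h-1\) values of~\(i\) with~\(v \notin S_i.\) A short path joining two vertices of index~\(i\) then lies in the forest~\(F-C_i.\)

Order that forest as in~\((a),\) and let~\(N_i(v)\) be the set of earlier vertices within distance~\(r\) of~\(v\) in the forest, so that~\(|N_i(v)|<K.\) Let~\(A_{v,i}\) be the event that at least~\(\frac{K}{h-2}\) vertices of~\(N_i(v)\) pick~\(i.\) By Lemma~\ref{lem_std}\((b),\) we have~\(\PP(A_{v,i}) \leq e^{-2K/h^4}.\) A star has diameter at most~\(2 \leq r,\) so the degrees of~\(F\) are at most~\(K-1.\) Each event is therefore mutually independent of all but at most~\(hK^{2r}\) others. If~\(K_0\) is large, the local lemma gives a choice of indices for which no~\(A_{v,i}\) occurs. We colour the vertices of each index greedily from a separate palette, using at most~\(h\left(\frac{K}{h-2}+1\right) \leq (1+\zeta)K\) colours in all.~\(\qed\)

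\emph{Proof of Theorem~\ref{thm_main}}: We begin with~\(G = G(n,p),\) where~\(d \rightarrow \infty\) and~\(D = o(n \log n).\) We show for every fixed~\(\zeta>0\) that whp
\begin{equation}\label{all_sub}
\Lambda_r(\Gamma') \leq (1+2\zeta)\max(\tau_r(\Gamma'),q_0) \;\text{ for every spanning subgraph } \Gamma' \subseteq G
\end{equation}
and
\begin{equation}\label{alpha_est}
(1-2\zeta)k_0 \leq \alpha_r(G) \leq (1+\zeta)k_0.
\end{equation}

Take~\(g\) from Lemma~\ref{lem_tree}\((b),\) and let~\(V_j\) be the set of vertices within distance~\(j\) of a heavy vertex in~\(G.\) By Lemma~\ref{lem_std}\((a),\) a Binomial variable with parameters~\(n\) and~\(p\) exceeds~\(2d-2\) with probability at most~\(e^{-d/4}.\) Counting paths that end in a heavy vertex gives~\(\EE|V_{2r}| = O(nd^{2r}e^{-d/4}),\) and so whp~\(|V_{2r}| \leq ne^{-d/5}.\) Similarly, the expected number of cycles of length at most~\(g\) that meet~\(V_{2r}\) is~\(O(d^{g+2r}e^{-d/4}) = o(1).\) Finally, the probability that for some~\(j \leq ne^{-d/5}\) there are~\(j\) vertices spanning more than~\((1+\frac{1}{g})j\) edges is at most
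\[\sum_{1 \leq j \leq ne^{-d/5}}\left(\frac{en}{j}\right)^j\left(\frac{ejd}{n}\right)^{(1+1/g)j} \leq \sum_{j \geq 1}\left(e^3d^2e^{-d/(5g)}\right)^j = o(1).\]
So whp every subgraph of~\(G[V_{2r}]\) satisfies the hypotheses of Lemma~\ref{lem_tree}\((b).\) Assume this, the bound on~\(|V_{2r}|\) and the conclusions of Lemma~\ref{lem_light}.

Let~\(\Gamma' \subseteq G\) and set~\(K := \max(\tau_r(\Gamma'),q_0).\) A short path starting in~\(V_r\) stays in~\(V_{2r}.\) So Lemma~\ref{lem_tree}\((b),\) applied to~\(\Gamma'[V_{2r}],\) colours~\(V_r\) with at most~\((1+\zeta)K\) colours. A short path starting outside~\(V_r\) lies in~\(G_0.\) So Lemma~\ref{lem_light} colours~\(V \setminus V_{2r}\) with at most~\((1+\zeta)q_0\) colours. No short path joins these two sets, and so they can use the \emph{same} palette. By~(\ref{small_sets}), the remaining set~\(V_{2r} \setminus V_r\) needs only~\(o(q_0)\) new colours. This proves~(\ref{all_sub}).

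The largest colour class in~\(V \setminus V_{2r}\) gives the lower bound in~(\ref{alpha_est}). For the upper bound, set~\(j := \lceil(1+\zeta)k_0\rceil.\) By Lemma~\ref{lem_sep}, the expected number of independent sets of size~\(j\) in~\(G^r\) is at most
\[\binom{n}{j}\exp\left(-(1-o(1))\beta\binom{j}{2}\right) \leq \left(eq_0D^{-(1+\zeta-o(1))}\right)^j = o(1).\]

We now pass to the uniformly random graph~\(\Gamma\) with~\(m\) edges. By taking subsequences, we may assume that~\(d = 2m/n\) has a limit in~\([0,\infty].\) If the limit is positive, then by concentration of the number of edges we can couple the graphs so that whp
\begin{equation}\label{sandwich}
G(n,p_-) \subseteq \Gamma \subseteq G(n,p_+), \qquad p_\pm := (1 \pm m^{-1/4})\frac{m}{\binom{n}{2}}.
\end{equation}

If~\(d \rightarrow \infty,\) then~(\ref{alpha_est}) for~\(p_\pm\) gives~\(n/\alpha_r \sim q_0.\) Together with~(\ref{trivial}) and~(\ref{all_sub}) for~\(p_+,\) this gives~(\ref{main_eq}) and~(\ref{main_eq_two}).

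If~\(d\) has a finite positive limit, then the maximum degree of~\(\Gamma\) is asymptotic to~\(\log n/\log\log n,\) by~(\ref{sandwich}) and Theorem~3.4 of~\cite{karonski}. We couple~\(\Gamma\) to lie whp inside a Binomial random graph with~\(np = \log\log n.\) For that graph~\(q_0 \leq (\log\log n)^r = o(\tau_r(\Gamma)),\) and so~(\ref{all_sub}) gives~\(\Lambda_r \sim \tau_r.\)

If~\(d \rightarrow 0,\) then the expected number of cycles in~\(\Gamma\) is at most~\(\sum_{j \geq 3}(2d)^j = o(1),\) and Lemma~\ref{lem_tree}\((a)\) gives~\(\Lambda_r = \tau_r\) whp. In these last two cases~(\ref{main_eq}) follows from~(\ref{trivial}). The same three arguments apply to~\(G(n,p)\) itself.~\(\qed\)

\setcounter{equation}{0}
\section{Transitions in the Decomposition Size}\label{sec_trans}
We now determine which term in Theorem~\ref{thm_main} is the larger one, and what happens at higher densities. Set
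\[s := \left\lfloor \frac{r}{2}\right\rfloor \quad \text{ and } \quad d_* := \left(\frac{2r\log n}{\lceil r/2\rceil}\right)^{1/(\lceil r/2\rceil+1)}.\]
\begin{theorem}\label{thm_trans}
Let~\(\Gamma\) be the uniformly random graph with~\(m\) edges and~\(d = \frac{2m}{n},\) or the graph~\(G(n,p)\) with~\(d=np.\)\\
\((a)\) If~\(d \leq d_*,\) then~\(\Lambda_r \sim \omega_r.\) If in addition~\(d \geq (\log n)^a\) for a constant~\(a>0,\) then
\[\Lambda_r \sim \frac{d^{s-1}\log n}{\log\left((\log n)/d\right)}.\]
\((b)\) If~\(d \geq d_*\) and~\(d^r = o(n\log n),\) then
\[\Lambda_r \sim \frac{d^r}{2r\log d}.\]
\((c)\) Suppose~\(d^r \sim cn\log n\) for a constant~\(c>0\) such that~\(2/c\) is not an integer, and set~\(k := \lfloor 2/c\rfloor.\) Then whp~\(\alpha_r = k+1,\) and
\[\Lambda_r \sim \frac{n}{\max(k,1)}.\]
\((d)\) At every density, whp
\[\max\left(\omega_r,\frac{n}{\alpha_r}\right) \leq \Lambda_r \leq (3+o(1))\max\left(\omega_r,\frac{n}{\alpha_r}\right).\]
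\end{theorem}
For example, the chromatic number of the square is governed by the maximum degree up to~\(d_* = 2\sqrt{\log n},\) and by the independence number from there until~\(d\) has order~\(\sqrt{n\log n}.\) Part~\((d)\) is the conjecture of~\cite{fkrsv}. The staircase in~\((c)\) parallels the behaviour of very dense random graphs discussed in~\cite{surya}. We check after the proof that~(\ref{main_eq}) fails in this regime.

\emph{Proof of Theorem~\ref{thm_trans}}: For~\((a)\) and~\((b),\) by Theorem~\ref{thm_main} and~(\ref{trivial}) we may assume that~\(d \rightarrow \infty,\) and we need only estimate~\(\tau_r\) and compare it with~\(q_0 = \frac{d^r}{2r\log d}.\) The parameters~\(\tau_r,\alpha_r\) and~\(\Lambda_r\) are monotone in the edge set. So by~(\ref{sandwich}) it suffices to obtain these estimates, and those of~\((c),\) for~\(G = G(n,p).\) Let~\(\Delta\) be its maximum degree. A tree of diameter at most~\(r\) with at least one edge lies within distance~\(s\) of one of its edges. Hence~\(\Delta < \tau_r = O(\Delta^s).\)

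\emph{\underline{Case I}}: \(d \leq (\log n)^{1/(2r)}\) or~\(d \geq (\log n)^{2/3}.\) In the first range~\(q_0 \leq \sqrt{\log n},\) while whp~\(\Delta \geq \frac{\log n}{2\log\log n}.\) So~\(q_0 = o(\tau_r).\) In the second range, Lemma~\ref{lem_std}\((a)\) gives that whp~\(\Delta = O(d+\log n) = O(d^{3/2}).\) So~\(\tau_r = O(d^{3r/4}) = o(q_0).\)

\emph{\underline{Case II}}: \((\log n)^a \leq d \leq (\log n)^{2/3}\) for a constant~\(0 < a \leq \frac{1}{2r}.\) This range contains~\(d_*.\) We show that
\begin{equation}\label{tau_est}
\tau_r \sim \Delta_0d^{s-1}, \quad \text{ where } \quad \Delta_0 := \frac{\log n}{\log((\log n)/d)}.
\end{equation}
For fixed~\(x>0,\) the Stirling approximation shows that a Binomial variable with~\(\Theta(n)\) trials and success probability~\(p\) is at least~\(x\Delta_0\) with probability~\(n^{-x+o(1)}.\) The degrees from one half of~\(V\) into the other half are independent, and so whp~\(\Delta \geq (1-o(1))\Delta_0.\) Since the expected number of edges is~\(n^{1+o(1)},\) whp the degrees of the two ends of each edge sum to at most~\((1+o(1))\Delta_0.\)

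Set~\(j_1 := \lceil d^{-1/2}\log n\rceil = o(\Delta_0)\) and let~\(j_1 \leq j \leq \sqrt{n}.\) The expected number of connected sets of size~\(j\) is at most~\(\binom{n}{j}j^{j-2}p^{j-1} \leq n(ed)^j.\) The number of outside neighbours of a given set of size~\(j\) is Binomial with mean~\((1-o(1))dj\) and is independent of the edges inside the set. We apply Lemma~\ref{lem_std}\((a)\) with~\(\gamma = d^{-1/5}.\) Since
\[\sum_{j \geq j_1}2n(ed)^j\exp\left(-\frac{d^{3/5}j}{4}\right) = o(1),\]
whp every connected set with size in this range grows by a factor~\((1+o(1))d\) when its neighbours are added.

Applying this~\(s-1\) times to the closed neighbourhood of a vertex of maximum degree gives a ball of radius~\(s\) with~\((1+o(1))\Delta_0d^{s-1}\) vertices. Its breadth first search tree gives the lower bound in~(\ref{tau_est}). For the upper bound, apply the same estimate to the set of vertices within distance one of an edge. If this set has fewer than~\(j_1\) vertices, then either so does its component, or we first enlarge it to a connected set of size~\(j_1.\) This proves~(\ref{tau_est}).

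With~\(t := r-s+1 = \lceil r/2\rceil+1,\) we have
\[\frac{q_0}{\Delta_0d^{s-1}} = \frac{d^t}{2r\log n}\cdot\frac{\log((\log n)/d)}{\log d}.\]
For large~\(n\) this ratio is increasing in~\(d\) throughout Case~II. At~\(d=d_*\) the first factor equals~\(\frac{1}{t-1}\) and the second tends to~\(t-1.\) This proves~\((a)\) and~\((b).\)

For~\((c),\) set~\(\rho := e^{-d^r/n} = n^{-c+o(1)}.\) By Lemma~\ref{lem_sep},
\begin{equation}\label{bounded_h}
\PP(Sep(H)) = (1+o(1))\rho^{|H|}
\end{equation}
for graphs~\(H\) with a bounded number of edges. So the number~\(X_j\) of independent sets of size~\(j\) in~\(G^r\) has mean~\(n^{j-cj(j-1)/2+o(1)}.\) Since~\(ck<2<c(k+1),\) we get~\(\EE X_{k+2} \rightarrow 0,\) while~\(\EE X_j \rightarrow \infty\) for~\(1 \leq j \leq k+1.\) Classifying pairs of sets by the size~\(j\) of their intersection and using~(\ref{bounded_h}),
\[\frac{\EE X_{k+1}^2}{(\EE X_{k+1})^2} \leq 1+o(1)+\sum_{j=2}^{k+1}O\left(n^{-j}\rho^{-\binom{j}{2}}\right) = 1+o(1).\]
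Thus whp~\(\alpha_r = k+1,\) which settles~\(k=0.\) For~\(k \geq 1\) we also have~\(\EE X_{k+1} = o(n).\) So whp only~\(o(n)\) vertices can lie in batches of size more than~\(k,\) and~\(\Lambda_r \geq (1-o(1))n/k.\) This settles~\(k=1.\)

For~\(k \geq 2,\) we must cover almost all vertices by disjoint independent sets of size~\(k.\) Regard these sets as the edges of a hypergraph. Let~\(\deg(v)\) and~\(\deg(u,v)\) count the hyperedges containing the indicated vertices, and set
\[\lambda := \binom{n-1}{k-1}\rho^{\binom{k}{2}} = n^{(k-1)(1-ck/2)+o(1)}.\]
By~(\ref{bounded_h}),~\(\EE\deg(v) \sim \lambda,\) and pairs of hyperedges meeting only in~\(v\) contribute~\((1+o(1))\lambda^2\) to~\(\EE\deg(v)^2.\) Pairs sharing~\(j\) vertices, where~\(2 \leq j \leq k,\) contribute
\[O\left(\lambda^2n^{1-j}\rho^{-\binom{j}{2}}\right) = \lambda^2n^{-(j-1)(1-cj/2)+o(1)} = o(\lambda^2).\]
By the Markov inequality, whp
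\[\sum_v(\deg(v)-\lambda)^2 = o(n\lambda^2) \quad \text{ and } \quad \sum_{u \neq v}\deg(u,v)^2 = o(n\lambda^2).\]
For fixed~\(\delta>0,\) delete the hyperedges containing a vertex with~\(\deg(v)>(1+\delta)\lambda\) or a pair with~\(\deg(u,v)>\delta\lambda.\) By the last two estimates, we delete~\(o(n\lambda)\) hyperedges and~\((1+o(1))n\lambda/k\) remain.

We now use the theorem of Pippenger and Spencer~\cite{pipp}, in the form contained in Kahn~\cite{kahn}. It states that for all~\(k\) and~\(\zeta>0\) there is~\(\delta>0\) such that the edges of a~\(k-\)uniform hypergraph with degrees at most~\(L\) and pair degrees at most~\(\delta L\) can be partitioned into at most~\((1+\zeta)L\) matchings. Taking~\(\delta \leq \zeta\) and~\(L = (1+\delta)\lambda,\) the largest matching covers all but~\(O(\zeta n)\) vertices. We place each remaining vertex in a batch of its own. As~\(\zeta\) is arbitrary, this proves~\((c).\)

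For~\((d),\) the lower bound is~(\ref{trivial}). For the upper bound we may assume that~\(\frac{d^r}{n\log n}\) has a limit~\(c \in [0,\infty].\) Theorem~\ref{thm_main} covers~\(c=0,\) and part~\((c)\) covers finite~\(c\) with~\(2/c\) not an integer. If~\(c = \infty,\) then whp~\(\Gamma^r\) is complete, by~\((c)\) and monotonicity. Finally, suppose that~\(2/c = k\) is a positive integer. Comparing with slightly smaller and slightly larger values of~\(c\) gives that whp
\[\alpha_r \leq k+1 \quad \text{ and } \quad \Lambda_r \leq (1+o(1))\frac{n}{\max(k-1,1)}.\]
Since~\(k+1 \leq 3\max(k-1,1),\) the proof is complete.~\(\qed\)

To see that~(\ref{main_eq}) can fail in regime~\((c),\) take~\(c<\frac{1}{6r}\) with~\(2/c\) not an integer. The trace estimate in Case~II of Lemma~\ref{lem_light} uses only Lemma~\ref{lem_sep}, so whp~\(\|R-\rho J\| \leq nd^{-1/5}\) here too. The matrix~\(R\) vanishes on a clique of~\(G^r,\) and therefore~\(\omega_r \leq nd^{-1/5}/\rho = o(n).\) The ratio of the two sides of~(\ref{main_eq}) then tends to~\(\frac{k+1}{k}>1,\) and by~(\ref{sandwich}) this holds in both models.

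\emph{\underline{Future Work}}: When~\(d^r \sim \frac{2}{k}n\log n\) for an integer~\(k \geq 2,\) our results only place~\(\Lambda_r\) asymptotically between~\(\frac{n}{k}\) and~\(\frac{n}{k-1}.\) It would be interesting to describe these windows, to allow~\(r\) to grow with~\(n,\) and to decide whether the list chromatic number obeys the same formula.

\end{document}
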